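# Dynamic subgradient methods with approximate separation can need doubly exponentially many iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Emiel and Sagastizábal proved that relax-and-cut with subgradient steps converges even if the separation oracle finds a most violated constraint only up to a factor $\beta$. We show that, for every $\beta>1$, this convergence can take doubly exponential time. The example is the cut formulation of a shortest path problem with $m$ edges and optimal value at least one. For nonincreasing stepsizes and averaging weights of polynomial growth, including Shor's, the Lagrangian bound stays below $2^{-\Omega(m)}$ during $2^{2^{\Omega(m)}}$ iterations. This holds without removals, and with removals at good steps under a small tolerance. For one such choice of parameters, exact separation nearly closes the gap on the same instance in $O(m^9)$ iterations. For $n$ constraints and no removals, we also prove an error bound with a factor $\beta^n$ whose base is optimal, and we give weights that make the complexity polynomial in $n$ and $\beta$.

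## 1. Introduction

Our subject is the problem

$$\max\{C(p):\ p\in Q\subseteq\mathbb R^m,\ \ g_j(p)\le 0\ \text{ for } j\in L=\{1,\dots,n\}\},\tag{1}$$

in which $n$ may be exponential in $m$. The set $Q$ is compact. Either $C$ and the $g_j$ are affine, or $Q$ and the $g_j$ are convex and $C$ is concave. We assume that some $\tilde p\in\operatorname{conv}Q$ satisfies $g_j(\tilde p)\le-\sigma<0$ for all $j$. The Lagrangian dual is

$$f^*=\min_{x\ge0}f(x),\qquad f(x)=\max_{p\in Q}\{C(p)-\langle x,g(p)\rangle\},\tag{2}$$

and we measure infeasibility by $v(p)=\max\{0,\max_j g_j(p)\}$.

Relax-and-cut methods [BC81], [Luc05] dualize only a working set $J\subseteq L$, which is fed by a separation oracle. Their convergence was proved for bundle steps by Helmberg [Hel04] and by Belloni and Sagastizábal [BS08], and for subgradient steps by Emiel and Sagastizábal [ES08]. The last two works do not need a most violated constraint. They only ask that, for a fixed $\beta$, which we take to be at least $1$,

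$$\operatorname{SepOr}(p)\subseteq J\quad\Longrightarrow\quad v(p)\le\beta\max\{0,\max_{j\in J}g_j(p)\}.\tag{3}$$

In particular, they allow any *$\beta$-oracle*. By this we mean a procedure that returns one index with $g_j(p)\ge v(p)/\beta$ when $v(p)>0$, and nothing otherwise.

The theorems of [ES08] are asymptotic, and we know of no published iteration bound for that method. Results on related methods suggest that $\beta$ should matter little. Static dual subgradient methods have polynomial error estimates [NO09]. For cutting planes with a strongly convex objective, Oustry and Cerulli [OC25] show that inexact separation costs a factor $\beta^2$. Weak oracles likewise change the rates of conditional gradient methods only by constant factors [BPZ17].

We show that no such result holds for the dynamic subgradient method, started from zero multipliers and an empty working set.

- For each $\beta>1$ there are shortest path problems with $m$ edges, and a simple $\beta$-oracle, on which the method makes essentially no progress for $2^{2^{\Omega(m)}}$ iterations (Theorem 4.6). The result covers nonincreasing stepsizes, averaging weights of polynomial growth, and arbitrary tie-breaking in (2). It allows the removal rule of [ES08] with tolerances at most $1/(2\beta)$.
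- For one choice of parameters covered by that theorem, every $1$-oracle reduces the gap on the same problems to $O(1/m)$ within $O(m^9)$ iterations (Proposition 4.8).
- Without removals, the error estimate for any problem (1) deteriorates by at most a factor $\beta+\dots+\beta^{n+1}$ (Theorem 4.1), and the base $\beta$ cannot be lowered (Corollary 4.7). Weights that forget the past faster give a complexity polynomial in $n$ and $\beta$ (Corollary 4.2).

The two exponentials have different sources. First, the restricted problems run through a counter, so exponentially many cuts are generated. Counters are a classical source of lower bounds, from Klee and Minty [KM72] to the network constructions of [FHZ14] and [DS19], and we borrow this idea. Second, the oracle is applied to an average of all past primal points. A dualized cut remains an acceptable answer until the total weight of this average has grown by a factor close to $\beta$. The main task is to combine the two effects. The next cut must be almost fully violated by the average, which still contains earlier states of the counter, so we design the counter to ensure this.

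Section 2 recalls the method and gives basic estimates. Section 3 builds the instance, and Section 4 contains the upper and lower bounds. We write $|\cdot|$ for the Euclidean norm or the cardinality of a set, $|\cdot|_1$ for the $1$-norm, and $p(D)=\sum_{e\in D}p_e$.

## 2. The method and preliminary estimates

### 2.1. The dynamic iteration

Take stepsizes $\lambda_\ell>0$ and weights $w_\ell>0$, and put

$$W_\ell=\sum_{i=0}^{\ell}w_i,\qquad u_\ell=\frac{w_\ell}{\lambda_\ell},\qquad \kappa_\ell=\frac{u_\ell}{W_\ell}.$$

Start from $x^0=0$, $J_0=\emptyset$ and a maximizer $p^0$ in (2) at $x^0$. Iteration $\ell$ has three blocks.

*Dual block:* set $x_j^{\ell+1}=\max\{0,x_j^\ell+\lambda_\ell g_j(p^\ell)\}$ for $j\in J_\ell$, and $x^{\ell+1}_j=0$ otherwise.

*Primal block:* find any maximizer $p^{\ell+1}$ in (2) at $x^{\ell+1}$, and form $\hat\pi^{\ell+1}$, where $\hat\pi^{\ell}=W_\ell^{-1}\sum_{i\le\ell}w_ip^i$.

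*Constraints management block:* with $I_\ell=\operatorname{SepOr}(\hat\pi^{\ell+1})$, set $J_{\ell+1}=(J_\ell\setminus O_\ell)\cup(I_\ell\setminus J_\ell)$.

The method runs *without removals* if $O_\ell=\emptyset$ for all $\ell$. Under *removal at good steps* [ES08, §3.2], $O_\ell=\{j\in J_\ell:x_j^{\ell+1}=0\}$ when $\ell\le\ell_{\rm rem}$ or $\ell$ is a good step, and $O_\ell=\emptyset$ otherwise. A good step is one that improves the best dual value and satisfies

$$I_\ell\subseteq J_\ell,\qquad \max_{j\in J_\ell}\hat\nu_j^\ell\le\eta,\qquad\text{where}\quad \hat\nu^\ell=\frac1{W_\ell}\sum_{i\le\ell}\big(w_ig(p^i)-u_i(x^{i+1}-x^i)\big).\tag{4}$$

The tolerance $\eta$ may vary along the run.

We call the parameters *admissible* if they meet the hypotheses of [ES08]. For weights of the above form, these are:

- $\sum\lambda_\ell=\infty$ and $\Gamma^2:=\sum\lambda_\ell^2<\infty$;
- $\{u_\ell\}$ is nondecreasing and $\{\kappa_\ell\}$ is bounded;
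- $\max_{1\le i\le\ell}(u_i-u_{i-1})/W_\ell\to0$.

Parameters are assumed admissible throughout. Shor's weights [Sho85] are $w_\ell=\lambda_\ell$.

### 2.2. Primal-dual estimates

Since $\{u_i\}$ is nondecreasing, summation by parts gives, for any numbers $a_i\in[0,M]$,

$$-u_\ell M\le\sum_{i=s}^{\ell}u_i(a_{i+1}-a_i)\le u_\ell\,a_{\ell+1}.\tag{5}$$

Let $G$ bound all the $|g_j|$ on $\operatorname{conv}Q$, and define

$$\Delta=\max_QC-C(\tilde p),\qquad R=\Delta/\sigma+2\sqrt n\,G\Gamma .$$

The next estimates are standard in the static case; see [NO09]. They reduce the analysis to the study of $v(\hat\pi^\ell)$.

**Proposition 2.1.** *For all $\ell$ we have $|x^\ell|\le R$ and*

$$\min_{i\le\ell}f(x^i)-R^2\kappa_\ell\ \le\ C(\hat\pi^\ell)\ \le\ f^*+R\,v(\hat\pi^\ell).$$

*Proof.* The dual block gives $|x^{i+1}|\le|x^i+\lambda_ig(p^i)|$, hence

$$|x^{i+1}|^2\le|x^i|^2+2\lambda_i\big(C(p^i)-f(x^i)\big)+nG^2\lambda_i^2.\tag{6}$$

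Because $f(x)\ge C(\tilde p)+\sigma|x|_1$, the middle term is nonpositive when $|x^i|\ge\Delta/\sigma$. Starting from the last index $i<\ell$ with $|x^i|\le\Delta/\sigma$, we obtain

$$|x^\ell|^2\le(\Delta/\sigma+\sqrt nG\Gamma)^2+nG^2\Gamma^2\le R^2.$$

Now multiply (6) by $u_i/2$ and sum. By (5), $\sum_{i\le\ell}w_i(f(x^i)-C(p^i))\le u_\ell R^2$, and concavity of $C$ gives the left inequality. For the right one, a dual solution $x^*$ satisfies $\sigma|x^*|_1\le f(0)-C(\tilde p)=\Delta$, and $C(\hat\pi^\ell)\le f^*+\langle x^*,g(\hat\pi^\ell)\rangle$. ∎

## 3. Choosing the instance

Fix $\beta>1$, $\rho\in(1,\beta)$ and $q\ge1$. Put

$$\delta=\frac1\rho-\frac1\beta,\qquad \rho_0=\frac{2\beta}{\beta+1}>1,$$

and fix an even integer $B$ with $\rho^B\ge1+2/\delta$. The instance depends on an integer $h$ through

$$N=B^h,\qquad\mu=N^{-6},\qquad r=\Big\lceil\frac{22\,q\ln N}{\ln\rho_0}\Big\rceil,\qquad m=2r+4(B-1)h .$$

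Thus $m=\Theta(h)$ and $N=2^{\Theta(m)}$, with constants depending only on $\beta,\rho,q$. We take $h$ so large that

$$N\ge\max\{m,\ 6/\delta,\ 6\beta\}.\tag{7}$$

### 3.1. A counter

For integers $0\le k<N$ and levels $0\le s<h$, let

$$d_s(k)=\lfloor k/B^s\rfloor\bmod B,\qquad b_s(k)=\lfloor k/B^{s+1}\rfloor\bmod2 .$$

So $d_s(k)$ is a digit of $k$, and $b_s(k)$ is the parity of the number formed by the higher digits. Let

$$A=\{0,\dots,h-1\}\times\{0,1\}\times\{1,\dots,B-1\},$$

and give $a=(s,b,d)\in A$ the cost $c_a=\mu dB^s$. Define

$$Z_k=\{(s,b,d)\in A:\ b=b_s(k),\ d=d_s(k)\},\qquad S_k=\{(s,b,d)\in A:\ b=b_s(k),\ d>d_s(k)\}.$$

The set $Z_k$ is the $k$th state of the counter, and $S_k$ will define the cut that excludes it. Note that $c(Z_k)=\mu k$, that $Z_0=S_{N-1}=\emptyset$, and that the sets $S_k$ are distinct. The parity coordinate keeps $S_k$ away from recent states, as item (ii) below shows.

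**Lemma 3.1.** *Let $0\le j,k<N$.*

*(i) If $k>j$ then $|Z_k\cap S_j|\ge1$, with equality for $k=j+1$.*

*(ii) If $k\le j$ then $|Z_k\cap S_j|\le|\{s\ge1:B^s<j-k\}|$.*

*(iii) There is a vector $y^k=(y_0^k,\dots,y^k_{N-1})\in[0,\mu N]^N$, vanishing in the positions $j\ge k$, such that $\sum_jy_j^k=\mu k$ and*

$$\sum_{j:\,a\in S_j}y_j^k\le\begin{cases}c_a&\text{if }a\in Z_k,\\ c_a-\mu&\text{if }a\in A\setminus Z_k.\end{cases}$$

*Proof.* (i) At the highest level $s$ where the digits differ, $b_s(k)=b_s(j)$ and $d_s(k)>d_s(j)$. This gives a common element. There is none at higher levels, and if $k=j+1$ then $Z_k$ has no element at lower levels.

(ii) Each level contributes at most one element. A contribution at level $s$ requires $d_s(k)>d_s(j)$ and $b_s(k)=b_s(j)$. As $k\le j$, the first condition forces $\lfloor k/B^{s+1}\rfloor<\lfloor j/B^{s+1}\rfloor$. By the second, these integers differ by at least two. Hence $j-k>B^{s+1}$.

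(iii) For each $s$ with $d_s(k)\ge1$, let $j_s=B^s\lfloor k/B^s\rfloor-1$ and $y^k_{j_s}=\mu d_s(k)B^s$. All other components are zero, so the sum is $\mu k$.

The digits of $j_s$ are those of $k$ above level $s$, then $d_s(k)-1$, then $B-1$ at all lower levels. So $S_{j_s}$ consists of the elements of $S_k$ at levels $s$ and above, together with the element of $Z_k$ at level $s$. For $a=(s,b,d)$, the sum in the statement therefore equals $c_a$ if $a\in Z_k$, and equals $0\le c_a-\mu$ if $a\notin Z_k\cup S_k$. If $a\in S_k$, it equals

$$\mu\sum_{s'\le s}d_{s'}(k)B^{s'}\le\mu\big((d_s(k)+1)B^s-1\big)\le c_a-\mu.\qquad∎$$

### 3.2. The shortest path problem

The graph has a source, a hub and a sink. The source is joined to the hub by $r$ *links* in series, each made of two parallel edges of cost $\mu$. For each $a\in A$, the hub is joined to the sink by a path of two edges: an *entry edge* of cost $c_a$, followed by an *exit edge* of cost $1$. There are $m$ edges, and the costs have $O(m)$ bits.

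The minimal source-sink cuts are the $r$ links and, for each $S\subseteq A$, the set $D(S)$ formed by the entry edges of $S$ and the exit edges of $A\setminus S$. Our instance of (1) is the usual cut formulation:

$$Q=\{0,1\}^m,\qquad C(p)=-\langle c,p\rangle,\qquad g_D(p)=1-p(D)\quad\text{for each minimal cut }D.$$

The all-ones vector is a Slater point with $\sigma=1$. The number $-f(x)$ is the Lagrangian lower bound on the path length.

Write $D_k=D(S_k)$. The cut $D_*=D_{N-1}$ consists of all exit edges. A unit multiplier on $D_*$ alone gives the bound $1$, so

$$1\le-f^*\le1+(r+1)\mu .$$

Call $\sum_{D\ni e}x_D$ the *load* of an edge $e$. A maximizer in (2) uses $e$ if its load exceeds $c_e$, and does not use it if its load is below $c_e$. A multiplier $x_D$ can increase only when $p^i$ misses $D$, and then $x_D^i\le c_e$ for all $e\in D$. Every cut other than $D_*$ has an edge of cost at most $\mu(N-1)$. Therefore

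$$D\ne D_*\ \text{ and }\ x_D^{i+1}>x_D^i\quad\Longrightarrow\quad x_D^{i+1}\le\mu(N-1)+\lambda_i.\tag{8}$$

### 3.3. A first-fit oracle

List the links first, then $D_0,\dots,D_{N-1}$, then the remaining cuts $D(S)$ in lexicographic order. When $v(p)>0$, call $D$ *acceptable* at $p$ if $g_D(p)\ge v(p)/\beta$. The *first-fit oracle* returns the first acceptable cut. It is a $\beta$-oracle, and its answer depends on $p$ alone.

For rational $\beta$ it runs in polynomial time. Indeed, $v(p)$ is given by a minimum cut. Since $B$ is even, $b_s(k)$ is the parity of the next digit of $k$, so $p(D_k)$ is a sum of terms that each involve two consecutive digits. Its minimum over all $k$ with prescribed leading digits is found by dynamic programming, and the first acceptable $D_k$ is then found digit by digit. If there is none, the same search applies to $p(D(S))$, which is separable over $A$.

## 4. Primal-dual complexity results

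### 4.1. Upper bounds

We begin with general problems (1).

**Theorem 4.1 (No removals).** *Run the method without removals, with an oracle satisfying (3).*

*(i) For every $\ell$, $\ v(\hat\pi^\ell)\le(\beta+\beta^2+\dots+\beta^{n+1})R\kappa_\ell$.*

*(ii) Let $\varepsilon>0$ and $\ell_0\le\ell_1$. Suppose that $\kappa_\ell\le\varepsilon/((n+2)\beta R)$ for all $\ell\ge\ell_0$, and that $W_{\ell_1}\ge3\beta^{n+1}(G/\varepsilon)W_{\ell_0}$. Then $v(\hat\pi^\ell)\le\varepsilon$ for some $\ell\in[\ell_0,\ell_1]$.*

*Proof.* Put $M_\ell=W_\ell\,v(\hat\pi^\ell)$ and $M_{-1}=0$. We claim that

$$J_s=\dots=J_\ell\quad\Longrightarrow\quad M_\ell\le\beta(M_{s-1}+Ru_\ell).\tag{9}$$

If $\ell=s$, convexity gives $M_s\le M_{s-1}+w_sG\le M_{s-1}+Ru_s$. Let $\ell>s$. For $j\in J_s$ and $s\le i\le\ell$ we have $\lambda_ig_j(p^i)\le x_j^{i+1}-x_j^i$. Hence, by convexity and (5),

$$W_\ell\,g_j(\hat\pi^\ell)\le M_{s-1}+\sum_{i=s}^\ell u_i(x^{i+1}_j-x^i_j)\le M_{s-1}+Ru_\ell .$$

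Since $\operatorname{SepOr}(\hat\pi^\ell)\subseteq J_{\ell-1}=J_s$, property (3) yields (9).

The working set is constant on at most $n+1$ successive intervals. Applying (9) on each of them proves (i).

For (ii), suppose that $v(\hat\pi^\ell)>\varepsilon$ on $[\ell_0,\ell_1]$. On this range $\beta Ru_\ell\le M_\ell/(n+2)$, so (9) gives $M_\ell\le\beta\frac{n+2}{n+1}M_{s-1}$. Splitting $(\ell_0,\ell_1]$ into at most $n+1$ intervals, we get

$$\varepsilon W_{\ell_1}<M_{\ell_1}\le3\beta^{n+1}GW_{\ell_0},$$

a contradiction. ∎

**Corollary 4.2 (Two choices of weights).** *In the setting of Theorem 4.1, let $\lambda_\ell=(\ell+1)^{-2/3}$ and $0<\varepsilon\le R$. An iterate with $v(\hat\pi^\ell)\le\varepsilon$ and $\min_{i\le\ell}f(x^i)\le f^*+2R\varepsilon$ is reached*

*(i) within $\lceil((n+1)\beta^{n+1}R/\varepsilon)^3\rceil$ iterations for Shor's weights;*

*(ii) within $O((n\beta R/\varepsilon)^6)$ iterations for the admissible weights $w_\ell=\exp((\ell+1)^{1/6})$.*

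*Proof.* For (i), $\kappa_\ell\le(\ell+1)^{-1/3}$, and Theorem 4.1(i) applies.

For (ii), $W_\ell\ge\int_0^{\ell+1}\exp(t^{1/6})\,dt\sim6(\ell+1)^{5/6}w_\ell$, so $\kappa_\ell=O((\ell+1)^{-1/6})$. As $u_\ell$ increases, the weights are admissible. Theorem 4.1(ii) applies with $\ell_0=O((n\beta R/\varepsilon)^6)$. Since $G\le R$, the logarithm of $3\beta^{n+1}(G/\varepsilon)W_{\ell_0}$ is at most $O(n\beta R/\varepsilon)$. On the other hand, $\ln W_{\ell_1}\ge(\ell_1+1)^{1/6}$, so $\ell_1$ can be taken of the stated order.

In both cases $R\kappa_\ell\le\varepsilon$ at the iterate found, and Proposition 2.1 bounds the dual gap. ∎

### 4.2. The lower bound

We now run the method on the instance of Section 3 with the first-fit oracle, under the following assumption.

**(H)** For all $\ell$,

$$\lambda_\ell\le\frac N{\sqrt{\ell+1}},\qquad\kappa_\ell\le N,\qquad W_\ell\le w_0(\ell+1)^q.$$

Either there are no removals, or they are made at good steps with $\ell_{\rm rem}\le N$ and all tolerances at most $1/(2\beta)$.

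Nonincreasing stepsizes satisfy $\lambda_\ell\le\Gamma/\sqrt{\ell+1}$. For any fixed admissible parameters with such stepsizes, the first two inequalities thus hold once $h$ is large. The third holds with $q=1$ for Shor's weights and for uniform weights, and with $q=k+1$ for the weights $(\ell+1)^k$ of [GPS15]. If $\lambda_\ell=O(1/\ell)$, it holds with some $q$ for *every* admissible $\{w_\ell\}$, because $w_\ell/W_\ell=\kappa_\ell\lambda_\ell=O(1/\ell)$. Since $N$ is exponential in $m$, (H) also leaves room to tune the parameters to the instance.

Let $t_k$ be the first $\ell\ge1$ at which $\operatorname{SepOr}(\hat\pi^\ell)$ is $D_k$ or a later cut of the list, with $t_k=\infty$ if this never happens. Put $T=t_{N-1}$. Then $t_0\le t_1\le\dots\le T$. For $\ell\le t_k$, the vector $x^\ell$ vanishes on $D_k$ and on all later cuts.

The role of the links is to delay the counter until the steps are small.

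**Lemma 4.3.** *Assume (H). If $\ell\ge t_0$, then*

$$\ell+1\ge N^{22},\qquad\lambda_\ell\le N^{-10},\qquad\max_{i\le\ell}w_i\le N^{-2}W_\ell .$$

*Proof.* For $1\le j\le r$, let $\tau_j$ be the first $\ell\ge1$ at which the oracle returns the $j$th link or a later cut, and let $\tau_{r+1}=t_0$. No exit edge is used up to time $t_0$, so $v(\hat\pi^\ell)=1$ for $\ell\le t_0$.

The edges of link $j$ lie in no other cut, so $p^0,\dots,p^{\tau_j}$ do not use them. At time $\tau_{j+1}$ this link is not acceptable. Hence

$$1-1/\beta<2\,(1-W_{\tau_j}/W_{\tau_{j+1}}),$$

that is, $W_{\tau_{j+1}}>\rho_0W_{\tau_j}$. It follows that $W_{t_0}\ge\rho_0^rw_0\ge N^{22q}w_0$, and (H) gives the first two claims.

For the third, if $i+1\ge N^8$ then $w_i=\kappa_i\lambda_iW_i\le N^{-2}W_\ell$. Otherwise $w_i\le W_i\le N^{8q}w_0\le N^{-2}W_\ell$. ∎

Next we show that the method is stalled until time $T$.

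**Lemma 4.4.** *Assume (H). For $\ell\le T$, the multipliers of $D_0,\dots,D_{N-1}$ in $x^\ell$ are at most $\mu N$, the point $p^\ell$ uses no exit edge, and*

$$v(\hat\pi^\ell)=1,\qquad-f(x^\ell)\le N^{-4}.\tag{10}$$

*Moreover, $O_\ell=\emptyset$ for $t_0\le\ell<T$.*

*Proof.* Up to time $T$, the multipliers of $D_*$ and of all later cuts are zero. Those of $D_0,\dots,D_{N-2}$ can increase only at iterations $i\ge t_0$, where $\lambda_i\le\mu$. By (8) they stay at most $\mu N$. The load of an exit edge is then at most $\mu N^2<1$, so no exit edge is used and $g_{D_*}(\hat\pi^\ell)=1$.

Take one edge of each link, together with the entry edges of $Z_{N-1}$. By Lemma 3.1(i), this set meets every cut listed before $D_*$. Inserting it in (2) gives $-f(x^\ell)\le(r+N)\mu\le N^{-4}$.

Finally, let $t_0\le\ell<T$. Then $\ell>\ell_{\rm rem}$ by Lemma 4.3, so it suffices to show that $\ell$ is not a good step. Suppose that the cut $D$ returned at $\hat\pi^{\ell+1}$ belongs to $J_\ell$. Then $D\ne D_*$ and $g_D(\hat\pi^{\ell+1})\ge1/\beta$. Since $g_D\le1$ on $Q$ and $w_{\ell+1}\le N^{-2}W_{\ell+1}$, we get $g_D(\hat\pi^\ell)\ge1/\beta-N^{-2}$.

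Let $i'\le\ell$ be the last iteration at which $x_D$ increases. By (5), (8) and Lemma 4.3,

$$\sum_{i\le\ell}u_i(x_D^{i+1}-x_D^i)\le u_{i'}x_D^{i'+1}\le u_\ell\,\mu N+w_{i'}\le2N^{-2}W_\ell .$$

If there is no such $i'$, the sum is zero. Hence $\hat\nu_D^\ell\ge1/\beta-3N^{-2}>1/(2\beta)$, and (4) fails. ∎

Put $k(i)=|\{j:t_j\le i\}|$. The next lemma says that, as long as the cuts arrive in order, the points $p^i$ rarely use entry edges outside the counter states $Z_{k(i)}$.

**Lemma 4.5.** *Assume (H). Let $0\le k<N$, and suppose that the oracle returns $D_j$ at time $t_j$ for every $j<k$. If $t_0\le\ell\le t_k$, then for every $S\subseteq A$,*

$$\hat\pi^\ell(D(S))\le\frac1{W_\ell}\sum_{i<\ell}w_i\,|Z_{k(i)}\cap S|+\frac2N .$$

*Proof.* Let $X_i\subseteq A$ index the entry edges used by $p^i$. Let $\xi^i\in\mathbb R^N$ collect the multipliers of $D_0,\dots,D_{N-1}$ in $x^i$. For $i<t_0$ we have $X_i=\emptyset$.

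Let $t_0\le i<\ell$. By the hypothesis and Lemma 4.4, the cuts of $J_i$ other than links are exactly $D_0,\dots,D_{k(i)-1}$, and no exit edge is used. Put $\gamma_j^i=1-|X_i\cap S_j|$, so that $|\gamma^i|^2\le N^3$. Then $\xi^{i+1}$ is the projection of $\xi^i+\lambda_i\gamma^i$ onto the cone

$$\{\xi\ge0:\ \xi_j=0\text{ for }j\ge k(i)\}.$$

This cone contains both $\xi^i$ and $y^{k(i)}$.

Define $\mathcal L(X,\xi)=c(X)+\sum_j\xi_j(1-|X\cap S_j|)$. The set $X_i$ minimizes $\mathcal L(\cdot,\xi^i)$. Items (i) and (iii) of Lemma 3.1 give, respectively,

$$\mathcal L(X_i,\xi^i)\le\mathcal L(Z_{k(i)},\xi^i)\le\mu k(i),\qquad \mathcal L(X_i,y^{k(i)})\ge\mu k(i)+\mu|X_i\setminus Z_{k(i)}| .$$

Subtracting, we find $\langle\gamma^i,\xi^i-y^{k(i)}\rangle\le-\mu|X_i\setminus Z_{k(i)}|$. As the projection is nonexpansive,

$$2\mu\lambda_i|X_i\setminus Z_{k(i)}|\le|\xi^i-y^{k(i)}|^2-|\xi^{i+1}-y^{k(i)}|^2+\lambda_i^2N^3 .$$

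The vectors $\xi^i$, $\xi^{i+1}$ and $y^{k(i)}$ lie in $[0,\mu N]^N$, so both squared distances are at most $\mu^2N^3$. Multiply by $u_i$, and apply (5) on each of the at most $N$ intervals where $k(i)$ is constant. Using $u_\ell\le NW_\ell$ and $\lambda_i\le N^{-10}$, we obtain

$$2\mu\sum_{i<\ell}w_i|X_i\setminus Z_{k(i)}|\le u_\ell\,\mu^2N^4+N^{-7}W_\ell\le2N^{-7}W_\ell .$$

So the edges of the sets $X_i\setminus Z_{k(i)}$, for $i<\ell$, contribute at most $1/N$ to $\hat\pi^\ell(D(S))$. The last point $p^\ell$ contributes at most $m\,w_\ell/W_\ell\le1/N$. ∎

**Theorem 4.6 (Doubly exponential stalling).** *Let $\beta>1$, $1<\rho<\beta$ and $q\ge1$. Run the method on the instance of Section 3 with the first-fit oracle, under (H), breaking ties in (2) arbitrarily. Then, although $-f^*\ge1$,*

$$v(\hat\pi^\ell)=1\quad\text{and}\quad-f(x^\ell)\le N^{-4}\qquad\text{whenever }W_\ell\le\rho^Nw_0 .$$

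*In particular, this holds whenever $\ell+1\le\rho^{N/q}$, and $\rho^{N/q}=2^{2^{\Omega(m)}}$.*

*Proof.* By Lemma 4.4, we may assume that $T<\infty$, and it suffices to prove $W_T\ge\rho^Nw_0$. We show by induction on $k=0,\dots,N-2$ that

$$\text{the oracle returns }D_k\text{ at time }t_k,\qquad\text{and}\qquad W_{t_{k+1}}\ge\rho\,W_{t_k}.\tag{11}$$

Suppose that (11) holds for all indices below $k$. For $i<t_k$ we have $k(i)\le k$. Also, $k(i)<k-B^s$ implies $i<t_{k-B^s}$. Lemma 3.1(ii) and the induction hypothesis therefore give

$$\sum_{i<t_k}w_i|Z_{k(i)}\cap S_k|\le\sum_{s\ge1:\,B^s<k}W_{t_{k-B^s}}\le W_{t_k}\sum_{s\ge1}\rho^{-B^s}\le\frac{W_{t_k}}{\rho^B-1}\le\frac\delta2\,W_{t_k}.\tag{12}$$

By Lemma 4.5 and (7),

$$\hat\pi^{t_k}(D_k)\le\delta/2+2/N\le\delta<1-1/\beta .$$

Thus $D_k$ is acceptable at time $t_k$. The answer at that time is the first acceptable cut, and by the definition of $t_k$ it does not precede $D_k$. So the answer is $D_k$, and $t_{k+1}>t_k$.

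Now apply Lemma 4.5 with $k+1$ in place of $k$ and with $\ell=t_{k+1}$. For $t_k\le i<\ell$ we have $k(i)=k+1$, and $|Z_{k+1}\cap S_k|=1$. These iterations have total weight at most $W_\ell-W_{t_k}+w_{t_k}$. At time $\ell$ the cut $D_k$ is not acceptable. Using (12) and Lemma 4.3, we conclude that

$$1-\frac1\beta<\hat\pi^\ell(D_k)\le1-\frac{W_{t_k}}{W_\ell}+\frac\delta2+\frac3N\le1-\frac{W_{t_k}}{W_\ell}+\delta .$$

Hence $W_{t_k}/W_\ell<1/\beta+\delta=1/\rho$, which proves (11).

Finally, $W_{t_0}\ge N^2w_0\ge\rho w_0$ by Lemma 4.3 and (7). So $W_T\ge\rho^{N-1}W_{t_0}\ge\rho^Nw_0$. ∎

Our instance has $n\le2^m$ and $R=2^{O(m)}$. For the parameters of Corollary 4.2(i), the number of iterations needed to reach the bound $1/2$ is therefore $2^{2^{\Theta(m)}}$. The construction also settles the base of the exponential in $n$.

**Corollary 4.7 (Optimal base).** *Fix $\beta>1$, Shor's weights, and admissible nonincreasing stepsizes. There are no constants $K$ and $\beta'\in(1,\beta)$ such that $v(\hat\pi^\ell)\le K(\beta')^nR\kappa_\ell$ holds for all $\ell$, all problems (1) and all $\beta$-oracles in the method without removals. This remains true among problems with $m=O(\log n)$.*

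*Proof.* Take $\rho\in(\beta',\beta)$ and $q=1$, and delete from the instance all cuts listed after $D_*$. The proofs above are unchanged. Now $n=N+r=N+O(\log n)$, $m=O(\log n)$ and $R=O(\sqrt n\log n)$. At the last $\ell$ with $W_\ell\le\rho^Nw_0$, we have

$$v(\hat\pi^\ell)/\kappa_\ell=W_\ell\ge(\rho^N-1)w_0 .$$

This exceeds $K(\beta')^nR$ for large $h$. ∎

### 4.3. Exact separation on the same instance

For large $h$, the parameters in the next statement satisfy (H), since $\kappa_\ell\le m^3$. The only change from Theorem 4.6 is thus the oracle.

**Proposition 4.8.** *Run the method on the instance of Section 3 without removals, with $w_\ell=\lambda_\ell=m^{-3}(\ell+1)^{-2/3}$ and any $1$-oracle. If $h$ is large enough, then $-f(x^\ell)\ge1-4/m$ for some $\ell\le8m^9$.*

*Proof.* Let $U=8m^9$. For large $h$ we have $\lambda_\ell>\mu N$ for all $\ell\le U$. Let $T'$ be the first $\ell$ at which $p^\ell$ uses an exit edge.

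Let $1\le\ell<T'$ with $\ell\le U$. Then $v(\hat\pi^\ell)=1$, so the cut returned at $\hat\pi^\ell$ is missed by $p^0,\dots,p^\ell$. Its multiplier in $x^{\ell+1}$ is therefore at least $\lambda_\ell$. If the cut is not $D_*$, it has an edge of cost less than $\mu N$, and $p^{\ell+1}$ uses this edge for the first time. So at most $m$ of these answers differ from $D_*$.

Suppose that $T'>U$. Then $D_*\in J_{m+1}$, and

$$x_{D_*}^U\ge\sum_{i=m+1}^{U-1}\lambda_i>\tfrac12U^{1/3}m^{-3}=1 .$$

This forces $p^U$ to use the exit edges, a contradiction. Hence $T'\le U$.

In $x^{T'}$, at most $m$ cuts other than $D_*$ have a positive multiplier, each at most $2m^{-3}$ by (8). Some exit edge has load at least $1$, so $x_{D_*}^{T'}\ge1-2m^{-2}$. Also $x_{D_*}^{T'}\le1+m^{-3}$, because $p^{T'-1}$ uses no exit edge. Thus $x^{T'}$ is within $4m^{-2}$, in the $1$-norm, of the unit vector on $D_*$, where $f=-1$. Since $|g_D|\le m$ on $Q$, the function $f$ is $m$-Lipschitz in this norm, and the claim follows. ∎

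## Concluding Remarks

Under the hypotheses of [ES08], convergence cannot be strengthened to a general iteration bound better than doubly exponential in the primal dimension. This is so for each fixed $\beta>1$, even when the Lagrangian subproblem is trivial, the Slater margin is one, and a single unit multiplier is nearly optimal.

The second exponential comes from separating an average with a long memory. Corollary 4.2(ii) removes it by forgetting faster, in the spirit of the volume algorithm [BA00], while keeping the weights admissible. Growth of that kind is necessary. On the graph formed by $n$ links alone, the argument of Lemma 4.3 shows, for arbitrary positive weights, that $v(\hat\pi^\ell)=1$ as long as $W_\ell\le\rho_0^{\,n-1}w_0$. A fixed weight sequence can therefore guarantee a complexity polynomial in $n$ only if $\ln W_\ell$ grows at least like a positive power of $\ell$.

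Our lower bound concerns weights of the form $w_i/W_\ell$ and stepsizes obeying (H). It does not cover restarted or sliding averages, nor the weights produced by a bundle method. Proposition 4.8 concerns our instance only, and we make no claim that exact separation gives polynomial complexity in general.
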